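# Randomized CholeskyQR without numerical full rank: rounding to nearest on very tall matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized CholeskyQR computes a QR decomposition of a tall-skinny $X\in\mathbb R^{m\times n}$ by using the triangular factor of a sketch as a preconditioner. Without pivoting and truncation, its stability guarantees require $X$ to have numerical full rank. We replace this requirement by regularity conditions which allow $X$ to be exactly singular. They ask that the rows are incoherent, that enough of the last rows have no small entries and no entries in simple rational ratios, and that the first column is spread out and not nearly parallel to another column. The algorithm uses a Gaussian sketch, recursive accumulation with fused multiply-add, and rounding to nearest. The input is fixed, and no statistical model of rounding errors is assumed. For $m$ larger than a polynomial in $n$, and unit roundoff $\mathbf u$ smaller than a power of $1/m$, we prove backward stability and numerical orthogonality with high probability. With normalized columns, the singular values of the computed preconditioned matrix are $(\sigma_k(X)+\mathbf u)/(\sigma_k(X)+\sqrt m\,\mathbf u)$, up to factors polynomial in the sketch size, $\log m$ and a regularity parameter. The result extends to the LU-based algorithm RCLUPP when $m$ is exponentially large in $n^2$, with constants exponential in $n$.

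## 1 Introduction

This paper concerns the decomposition
$$X=QR$$
of a matrix $X\in\mathbb R^{m\times n}$ with $m\gg n$, where $Q$ has orthonormal columns and $R$ is upper triangular. We do not assume that $\operatorname{rank}(X)=n$.

CholeskyQR takes $R$ to be the Cholesky factor of $X^\top X$ and sets $Q=XR^{-1}$. It needs little communication, but it can break down once $\kappa_2(X)$ reaches $\mathbf u^{-1/2}$. Shifting [3] and sketching [4, 5, 6] extend the range towards $\mathbf u^{-1}$. We study the sketched method in Algorithm 1. RCLUPP of Fan, Guan and Qiao [1] differs from it only in step 2, where $R_1$ is obtained through an LU decomposition of the sketch.

> **Algorithm 1.** Randomized CholeskyQR, followed by CholeskyQR2
>
> *Input:* $X\in\mathbb R^{m\times n}$, sketch matrix $S\in\mathbb R^{s\times m}$. *Output:* $Q$, $R$.
>
> 1. $Y=SX$
> 2. $[Q_s,R_1]=\mathrm{HouseholderQR}(Y)$
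> 3. $Q_1=XR_1^{-1}$
> 4. $[Q,Z]=\mathrm{CholeskyQR2}(Q_1)$
> 5. $R=ZR_1$

The stability theorems for algorithms of this type assume that $\mathbf u\kappa_2(X)$ is small [1, 5, 6, 8, 9]. Higgins et al. remark that numerical full rank intuitively appears unavoidable [6, Remark 4.1]. Experiments suggest otherwise. The tests in [1] succeed well outside the proved range, and Garrison and Ipsen [7] report accurate results for numerically singular matrices.

The standard model of floating-point arithmetic cannot explain success on singular input. That model allows every rounding error to vanish, and then $R_1$ is singular. A proof must therefore bound the actual rounding errors from below, in every direction.

In this work we give such a proof for very tall matrices that satisfy the regularity conditions of Definition 3.1, with a Gaussian sketch and fused multiply-add. Suppose that the columns of $X$ are normalized. There are two effects.

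- The computed sketch has almost the same distribution as itself plus independent Gaussian noise with covariance proportional to $X^\top X+m\mathbf u^2I_n$ (Theorem 3.5). Hence $\hat R_1$ is a preconditioner for this regularized Gram matrix.
- The errors of step 3 contain components that are nearly orthogonal to each other and to the range of $X$. They raise the small singular values of $X$ to order $\mathbf u$ (Proposition 3.10).

Together they give, up to the factors specified in Theorem 3.11,
$$\sigma_k(\hat Q_1)\approx\frac{\sigma_k(X)+\mathbf u}{\sigma_k(X)+\sqrt m\,\mathbf u}.$$
Thus $\kappa_2(\hat Q_1)$ saturates at about $\sqrt m$ as $\kappa_2(X)\to\infty$, and CholeskyQR2 finishes the computation. One matrix covered by the theorem is the rank-two matrix filled columnwise with $1,2,\dots,mn$. The exponents in our hypotheses are large, so the theorem does not certify particular sizes in double precision.

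Section 2 reviews earlier work. Section 3 contains the analysis. Section 4 compares the results, gives examples and treats RCLUPP. Section 5 concludes.

Arithmetic is binary, without overflow or underflow, and $fl$ denotes rounding to nearest with ties to even. Computed quantities carry a hat. Put $\mathcal P=\{0\}\cup\{\pm2^e:e\in\mathbb Z\}$. Between consecutive points of $\mathcal P$ the floating-point numbers form a grid, whose spacing at $a$ satisfies $\mathbf u|a|\le\operatorname{ulp}(a)\le2\mathbf u|a|$. The rows of $X$ are $x_i$, unmarked norms are Euclidean or spectral, and $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$. Total variation distance is $d_{TV}$. The letters $c$ and $C$ denote absolute constants.

## 2 Development of CholeskyQR

### 2.1 CholeskyQR2

CholeskyQR2 applies CholeskyQR twice. We use the following result of [2].

**Lemma 2.1.** *Let $A\in\mathbb R^{m\times n}$ satisfy $8\kappa_2(A)\sqrt{mn\mathbf u+n(n+1)\mathbf u}\le1$. Then the factors computed by CholeskyQR2 satisfy*
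$$\|\hat Q^\top\hat Q-I_n\|_F\le6(mn\mathbf u+n(n+1)\mathbf u),\qquad\|\hat Q\hat Z-A\|_F\le5n^{5/2}\mathbf u\|A\|.$$

### 2.2 Preconditioning by a sketch

Existing treatments of rank deficiency change the algorithm. The methods of [5, 10] pivot and discard dependent columns, and the least-squares solver of [11] adds noise to the input. For the unchanged steps 2 and 3, we need the following standard facts [12, Theorems 19.4 and 8.5].

**Lemma 2.2.** *Assume that $sn\mathbf u$ is sufficiently small. Let HouseholderQR compute $\hat R_1=(\hat r_{kj})$ from a matrix $\hat Y$ with columns $\hat y_j$. There are orthonormal vectors $v_1,\dots,v_n$ such that*
$$\Big\|\hat y_j-\sum_{k\le j}\hat r_{kj}v_k\Big\|\le csn\mathbf u\|\hat y_j\|.$$
*The vector $v_k$ depends only on columns $1,\dots,k$ of $\hat Y$, and $\hat r_{kj}$ depends only on these columns and column $j$. If $\hat R_1$ is nonsingular, substitution computes rows $\hat q_i$ with $\hat q_i(\hat R_1+\Delta R_i)=x_i$ and $|\Delta R_i|\le cn\mathbf u|\hat R_1|$.*

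The dependence statement follows from the order of the computation. The $k$th reflector is formed from the first $k$ columns and is applied to each later column separately. Later reflectors leave row $k$ unchanged. Since $fl$ is odd, we may change signs so that $\hat r_{kk}\ge0$.

### 2.3 Rounding errors as regularization

Rump observed that rounding errors regularize the inversion of extremely ill-conditioned matrices [13]. The convergence analysis in [14] uses deliberate perturbations. Dexter et al. [15] and Ma, Yu and Drineas [16] prove that stochastic rounding of the entries increases small singular values. There the errors are independent by construction, while in the analysis of Higham and Mary [17] independence is a hypothesis. Voevodin [18] studied limiting distributions of rounding errors in matrix factorizations. In our setting the input and the rounding rule are both deterministic, and only $S$ is random.

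Our proof borrows the extraction of Bernoulli parts from local limit theory [19], Kaufman's energy argument for projections [20], and Gallagher's approach to the large sieve [21]. It also uses the Erdős–Turán–Koksma inequality [22, Theorem 1.21]. For points $\theta_i$, $i\in J$, on a torus of dimension one or two, any box $\mathcal B$, and any $H\ge1$, this gives
$$\big|\#\{i:\theta_i\in\mathcal B\}-|J||\mathcal B|\big|\le c\Big(\frac{|J|}H+\sum_{0<\|h\|_\infty\le H}\Big|\sum_{i\in J}\mathrm e(h\cdot\theta_i)\Big|\Big).\tag{2.1}$$

## 3 Numerical stability without numerical full rank

We first fix the implementation. The entries of $S$ are independent standard normal numbers, rounded to working precision. Step 1 accumulates each entry by $y\leftarrow fl(y+S_{li}x_{ij})$ for $i=1,\dots,m$. Step 3 starts from $a=x_{ij}$ and computes
$$a\leftarrow fl(a-\hat q_{ik}\hat r_{kj})\quad(k=1,\dots,j-1),\qquad\hat q_{ij}=fl(a/\hat r_{jj}).$$
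Each multiply-add is thus rounded once.

Scaling columns by powers of two commutes with the algorithm. We therefore assume that the floating-point matrix $X$ has column norms in $(\frac12,1]$. Put
$$\lambda=\sqrt m\,\mathbf u,\qquad\Sigma=X^\top X+\lambda^2I_n.$$

**Definition 3.1.** Row $i$ is *generic* if $|x_{ij}|\ge1/(N\sqrt m)$ for all $j$, and $|px_{ij}-p'x_{ik}|\ge\sqrt{\mathbf u}$ for all $j\ne k$ and all integers $1\le|p|,|p'|\le M$. The matrix $X$ is *$(N,M)$-regular* if the following hold.

- **(A1)** $x_i\Sigma^{-1}x_i^\top\le N/m$ for every $i$.
- **(A2)** For $m^{1/4}\le L\le m$, at least $L/N$ of the last $L$ rows are generic.
- **(A3)** At most $m^2/M$ ordered pairs $(i,i')$ satisfy $|x_{i1}-x_{i'1}|\le1/(M^2\sqrt m)$.
- **(A4)** Every other column has distance at least $1/N$ from the span of the first.

Throughout this section $X$ is $(N,M)$-regular, $n\ge2$, and
$$s\ge2n,\qquad N\ge\max(C_0,s,\log m),\qquad M\ge N^{C_0},\qquad m\ge M^{C_0},\qquad\mathbf u\le m^{-C_0},\tag{3.1}$$
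where $C_0$ is a sufficiently large absolute constant.

We write $a\lesssim b$ for $a\le N^Cb$, and $O(b)$ for a quantity of norm $\lesssim b$. The symbol $\asymp$ means that both $\lesssim$ and $\gtrsim$ hold. For symmetric matrices these symbols refer to the semidefinite order. The hidden exponent is independent of $C_0$ and of any parameter that has not yet been fixed.

### 3.1 Some bounds for the computed sketch

The rows of $\hat Y$ are independent, so we consider one of them. Let $g_1,\dots,g_m$ be standard normal, and put
$$\hat g_i=fl(g_i),\qquad y_0=0,\qquad y_i=fl(y_{i-1}+\hat g_ix_i).$$
By (A1), $|x_{ij}|\le\sqrt{2N/m}$.

We use two elementary estimates. If $\xi$ is normal with any mean and standard deviation $\omega$, and $d\ge m^{-4}$, then
$$\mathbb P(\operatorname{dist}(\xi,\mathcal P)\le d,\ |\xi|\le m)\le cNd/\omega,\tag{3.2}$$
because $c\log m$ intervals of length $cd$ cover the event. Also, for $\Delta>0$,
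$$\mathbb P\big(\hat g_ix\in\Delta(\mathbb Z+\tfrac12)\big)\le c\mathbf u(1+|x|/\Delta),\tag{3.3}$$
because $g_i$ must lie within relative distance $\mathbf u$ of a progression with step $\Delta/|x|$. This bounds the probability of a tie.

Except with probability $m^{-100}$, each $g_i$ and each Gaussian partial sum used below is at most $N$ times its standard deviation. We stop all processes after the first violation and omit contributions of order $\mathbf um^{-100}$ to expectations. Until then,
$$\Big\|y_i-\sum_{l\le i}g_lx_l\Big\|\le N^Cm\mathbf u\le\sqrt{\mathbf u},$$
so (3.2) applies to the entries of $y_i$.

#### 3.1.1 Bounding the accumulated error

Fix a column $j$. Let $c_i$ be the $j$th entry of $y_i$, and put
$$\eta_i=c_i-c_{i-1}-\hat g_ix_{ij},\qquad\beta_i=\mathbb E[\eta_i\mid g_1,\dots,g_{i-1}],\qquad\nu_i=\sum_{l\le i}x_{lj}^2.$$

**Lemma 3.2.** *We have $\mathbb E\sum_i|\beta_i|\lesssim\mathbf um^{1/4}$. For each fixed set $A$ of steps, with probability at least $1-N^{-9}$,*
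$$\Big|\sum_{i\in A}(c_i-c_{i-1}-g_ix_{ij})\Big|\lesssim\mathbf u\big(\sqrt{|A|}+m^{1/4}\big).$$

*Proof.* Write $x=x_{ij}$. Suppose that $\operatorname{dist}(c_{i-1},\mathcal P)>2N|x|$. Then step $i$ rounds on a uniform grid containing $c_{i-1}$. Reflection about a grid point preserves parity, so $\eta_i$ is an odd function of $g_i$ and $\beta_i=0$.

For general $c_{i-1}$ we have
$$|\beta_i|\lesssim\mathbf u|x|+\mathbf u^2/|x|.\tag{3.4}$$
Indeed, by monotonicity $c_i$ lies between $fl(T_-)$ and $fl(T_+)$, where $T_\pm=c_{i-1}+g_ix\pm\mathbf u|g_ix|$. The primitive $\int_0^t(fl(a)-a)\,da$ vanishes at every floating-point number and has modulus at most $\mathbf u^2t^2$. Integrating by parts against the density of $T_\pm$ gives $|\mathbb E(fl(T_\pm)-T_\pm)|\lesssim\mathbf u^2/|x|$. Since $\mathbb E\hat g_i=0$, (3.4) follows.

Consider the steps with $|x|\ge\sqrt{\mathbf u}$, for which $|\beta_i|\lesssim\mathbf u|x|$. Those with $\nu_i\le m^{-1/2}$ have $\sum|x_{ij}|\le m^{1/4}$ by Cauchy–Schwarz. For the others, (3.2) gives $\mathbb P(\beta_i\ne0)\lesssim m^{-1/4}$, while $\sum|x_{ij}|\le\sqrt m$.

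If $|x|<\sqrt{\mathbf u}$, we use $|\beta_i|\lesssim\mathbf u(|c_{i-1}|+\sqrt{\mathbf u})$. Either $\nu_{i-1}\le m^{-4}$ and $|c_{i-1}|\lesssim m^{-2}$, or (3.2) with $d=m^{-4}$ gives $\mathbb P(\beta_i\neq0)\lesssim m^{-2}$. This proves the first claim.

The martingale differences $\eta_i-\beta_i$ have variance $\lesssim\mathbf u^2$, and $\sum_{i\in A}|(\hat g_i-g_i)x_{ij}|\lesssim\mathbf u\sqrt{|A|}$. The second claim follows from the inequalities of Markov and Chebyshev. $\square$

#### 3.1.2 Bounding the influence of a small set of rows

**Lemma 3.3.** *Let $m^{-1/2}\le\delta\le1$ and $J\subset\{1,\dots,m'\}$, with $m'\le m$ and $|J|\le2\delta m$. There is a random vector $F$, independent of $(g_i)_{i\in J\text{ or }i>m'}$, such that with probability at least $1-N^{-7}$,*
$$\|y_{m'}-F-g_JX_J\|\lesssim\delta^{1/8}\lambda,\qquad g_JX_J:=\sum_{i\in J}g_ix_i.$$

*Proof.* Run the accumulation again with $g_J$ replaced by an independent copy. Mark the second run by primes and set $F=y'_{m'}-g'_JX_J$. Fix a column. By Lemma 3.2, the steps in $J$ contribute $O(\sqrt\delta\,\lambda)$ to the difference. The other steps contribute $\sum_{i\notin J}(\eta_i-\eta_i')$, whose conditional means are also controlled by Lemma 3.2. It suffices to prove
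$$\mathbb E(\eta_i-\eta_i')^2\lesssim\mathbf u^2\delta^{1/4}\qquad(i\notin J).$$

Choose $D$ with $\sqrt\delta\le D\lesssim\sqrt\delta$ that always exceeds $2|c_{i-1}-c'_{i-1}|+4N|x_{ij}|$. If $\nu_{i-1}\le\sqrt\delta$, both errors are $O(\mathbf u\delta^{1/4})$. Otherwise, by (3.2), $\operatorname{dist}(c_{i-1},\mathcal P)>D$ except with probability $O(\delta^{1/4})$. In that case both runs add the same number on the same grid, of spacing at least $\mathbf uD$. Their errors agree unless there is a tie. By (3.3), a tie has probability $\lesssim(\delta m)^{-1/2}\le\sqrt\delta$. $\square$

#### 3.1.3 Bounding the effect of a translation

Let $\Delta_1,\dots,\Delta_n\in[\mathbf uN^{-10},\mathbf uN^2]$ be powers of two, let $\mathcal L=\prod_j\Delta_j\mathbb Z$, and let $\sqrt m\le L\le m$. For $a\in\mathcal L$, let $T(a)$ be the result of adding the last $L$ terms $\hat g_ix_i$ to $a$, rounding to $\mathcal L$ with ties to even after each addition.

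**Lemma 3.4.** *For $a,a',b\in\mathcal L$,*
$$d_{TV}\big(T(a'),T(a)+b\big)\lesssim\frac{\|a'-a-b\|}{\mathbf u\sqrt L}+m^{-1/8}.$$

*Proof.* A step without a tie adds the point $U_i\in\mathcal L$ nearest to $\hat g_ix_i$, whatever the current sum. Let $\mathbf e_j$ be the $j$th unit vector. We first show that, for a generic row $i$ and any column $j$, there is a measure $\mu$ on $\mathcal L$ of mass $\gtrsim1$ with
$$\mathbb P(U_i=z,\text{ no tie})\ge\mu(z)+\mu(z-\Delta_j\mathbf e_j).\tag{3.5}$$

Put $\alpha_k=x_{ik}/\Delta_k$, so that $|\alpha_k|\asymp1/\lambda$. The $j$th coordinate of $U_i$ jumps when $\hat g_i$ passes a point $t_p=(p+\frac12)/\alpha_j$. Consider the jumps in $[-1,1]$, whose number is $\asymp1/\lambda$. Call $t_p$ *isolated* if
$$\operatorname{dist}(\alpha_kt_p,\mathbb Z+\tfrac12)\ge\frac1{10n}\qquad\text{for all }k\ne j.$$
Genericity gives $\operatorname{dist}(h\alpha_k/\alpha_j,\mathbb Z)\gtrsim\sqrt{\mathbf u}$ for $1\le h\le Cn$. The geometric sums $\sum_p\mathrm e(h\alpha_kt_p)$ are therefore $O(\mathbf u^{-1/2})$, which is much smaller than $1/\lambda$. By (2.1), at least half of the jumps are isolated.

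Let $d=1/(40n\max_k|\alpha_k|)$, so that $d\asymp\lambda$ and $d>10\mathbf u$. For an isolated $t_p$, the vector $U_i$ is constant and has no tie on each of the two intervals $g_i\in t_p\pm[d/2,d]$. Its two values differ by $\Delta_j\mathbf e_j$. These intervals are disjoint and each has probability $\gtrsim\lambda$. This proves (3.5).

By (3.5), with probability $\gtrsim1$ the row *carries a coin* for column $j$. This means that $U_i$ is a base value plus $\Delta_j\mathbf e_j$ times an independent fair bit.

Distribute the generic rows among the last $\lceil m^{1/4}\rceil$ evenly over the columns. By (A2), (3.3) and Chebyshev's inequality, except with probability $O(m^{-1/4})$ these last steps have no tie and give each column $\gtrsim m^{1/4}$ coins.

Cut the other steps of $T$ into blocks of length $\lceil4N\rceil$. By (A2), $\gtrsim L$ blocks contain two generic rows. Distribute these blocks evenly over the columns. Call a block *successful* if its two chosen rows carry coins, the two bits agree, and the block has no tie. This has probability $\gtrsim1$. Hence each column receives $\gtrsim L$ successful blocks, except with probability $O(1/L)$.

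Condition on all steps, leaving free only the bits of the successful blocks and of the last steps. Every step commutes with translations by $2\mathcal L$, and a step without a tie commutes with all translations by $\mathcal L$. Therefore
$$T(a)=T_0(a)+\big(\Delta_j(2B_j+B_j')\big)_{j\le n},$$
where $T_0$ is a fixed map. The $B_j$ and $B'_j$ are independent symmetric binomial variables with $\gtrsim L$ and $\gtrsim m^{1/4}$ trials, respectively.

In each coordinate, the difference of two trajectories changes only at a tie and only if it is odd. It then becomes even. Thus the $j$th entry of $T_0(a')-T_0(a)-(a'-a)$ lies in $\{0,\pm\Delta_j\}$. Translating a symmetric binomial variable with $k$ trials by an integer $z$ changes its law by at most $c|z|/\sqrt k$. We absorb the even part of the required translation in $B_j$ and its parity in $B_j'$. This gives the bound. $\square$

#### 3.1.4 The distribution of $\hat Y$

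**Theorem 3.5 (Gaussian part of the computed sketch).** *Assume (3.1), (A1) and (A2). Let $G\in\mathbb R^{s\times n}$ be a standard Gaussian matrix independent of $\hat Y$. There is $\varepsilon$ with $1\gtrsim\varepsilon\gtrsim1$ such that*
$$d_{TV}\big(\hat Y,\ fl(\hat Y+\varepsilon G\Sigma^{1/2})\big)\le N^{-3}.$$
*Moreover, $\|\hat Y\Sigma^{-1/2}\|\lesssim1$ with probability at least $1-N^{-3}$.*

*Proof.* Lemma 3.2 gives $y_m=\sum_ig_ix_i+O(\lambda)$, which proves the last claim.

Take $L=\lceil mN^{-26}\rceil$ and $m'=m-L$. We will choose $\delta$, and then $\varepsilon$, as sufficiently small fixed powers of $N$. By (A1),
$$\sum_{i\le m'}x_i^\top x_i+\lambda^2I_n\succeq\Sigma/2.$$
Select each $i\le m'$ independently with probability $\delta$ and give it weight $1/\delta$. After conjugation by $\Sigma^{-1/2}$, the mean square Frobenius error of the sampled Gram matrix is at most $N^2/(\delta m)$. Hence there is a fixed set $J$ with $|J|\le2\delta m$ and
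$$\Sigma\preceq4\delta^{-1}X_J^\top X_J+4\lambda^2I_n.$$
A row $\xi$ of $\varepsilon G\Sigma^{1/2}$ can therefore be written, except with negligible probability, as
$$\xi=hX_J+\xi',\qquad\|h\|\lesssim\varepsilon\delta^{-1/2},\qquad\|\xi'\|\lesssim\varepsilon\lambda.$$

Let $F$ be given by Lemma 3.3. By (3.2), except with probability $cN^{-7}$, every $F_j$ satisfies $|F_j|\le2N$ and $\operatorname{dist}(F_j,\mathcal P)\ge N^{-10}$. Define $\mathcal L$ by $\Delta_j=\operatorname{ulp}(F_j)$, and let $[\cdot]$ denote rounding to $\mathcal L$. With the same exceptional probability, the vectors $y_{m'},\dots,y_m$ and $y_m+\xi$ stay entrywise within $N^{-10}/2$ of $F$. Then $y_m=T(y_{m'})$ and $fl(y_m+\xi)=y_m+[\xi]$.

Write $\simeq$ for total variation distance at most $N^{-6}$. Lemmas 3.3 and 3.4 give, for small $\delta$,
$$y_m\simeq T([F+g_JX_J]),\qquad fl(y_m+\xi)\simeq T([F+g_JX_J])+[\xi].$$
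For small $\varepsilon$,
$$T([F+g_JX_J])+[\xi]\simeq T([F+(g_J+h)X_J])\simeq T([F+g_JX_J]).$$
The first relation is Lemma 3.4. The second holds because, given $F$ and $h$, the vector $g_J$ is standard normal and $d_{TV}(g_J+h,g_J)\le\|h\|$. Summing over the $s$ rows completes the proof. $\square$

### 3.2 Some bounds for the triangular solve

Steps 2–5 are deterministic functions of $X$ and $\hat Y$. By Theorem 3.5, at a cost of $2N^{-3}$ in probability we may assume
$$\hat Y=fl(Y^\circ+\varepsilon G\Sigma^{1/2}),$$
where $Y^\circ$ is fixed and $\|Y^\circ\Sigma^{-1/2}\|\lesssim1$. Put $K=M^3$ and split the noise into a coarse and a fine part:
$$\hat Y=fl(W+K\mathbf u\,\Gamma).$$
Here $\Gamma$ is standard Gaussian and independent of $W$. The matrix $W$ has mean $Y^\circ$ and independent Gaussian rows with covariance $\varepsilon^2\Sigma-K^2\mathbf u^2I_n\asymp\Sigma$. The columns of these matrices are $w_j$ and $\gamma_j$.

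Let $\Omega$ be the event that $W^\top W\asymp\Sigma$ and that $\|\gamma_j\|\le N$ for all $j$. With suitable exponents, $\mathbb P(\Omega)\ge1-N^{-3}$. For the lower bound on $W^\top W$, whiten the rows of $W$. Each column then has distance at least $N^{-5}$ from the span of the others, except with probability $N^{-5}$.

In this subsection only, we multiply the right-hand side $X$ of step 3 by the power of two in $[\sqrt m,2\sqrt m)$, and we keep the same letters. This scales every quantity in the solve exactly. The matrices $\Sigma$ and $\hat R_1$ are unchanged. Let $I$ be the set of generic rows, so that $|I|\ge m/N$ and $|x_{i1}|\ge1/N$ on $I$. Put
$$\langle f,f'\rangle=\frac1m\sum_{i\in I}f_if_i'.$$

#### 3.2.1 Bounding the computed factors

Let $R_W=(r_{kj})$ be the Cholesky factor of $W^\top W$, and put $q_i=x_iR_W^{-1}$ and $\chi=K/\sqrt m$. On $\Omega$ we have $\|R_W^{-1}\|\lesssim1/\lambda$, and $\|q_i\|\lesssim1$ by (A1).

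By Lemma 2.2, $[v_1,\dots,v_n]\hat R_1=W+O(K\mathbf u)$. Thus $\hat R_1R_W^{-1}$ is the Cholesky factor of a matrix $I_n+O(\chi)$, and so it equals $I_n+O(\chi)$. Consequently, on $\Omega$,
$$\hat R_1^\top\hat R_1\asymp\Sigma,\qquad\hat R_1=R_W+O(\chi),\qquad\hat q_i=q_i+O(\chi).\tag{3.6}$$

For $k<j$, let $a_i^{kj}$ be the unrounded result of the $k$th multiply-add for entry $(i,j)$, and let $a_i^{0j}=x_{ij}$. Define the normalized errors by
$$\mathbf u\,\eta_i^{kj}=fl(a_i^{kj})-a_i^{kj},\qquad\mathbf u\,\eta_i^{jj}=\hat q_{ij}\hat r_{jj}-fl(a_i^{j-1,j}).$$
Then
$$\tilde X:=\hat Q_1\hat R_1=X+\mathbf uE,\qquad E_{ij}=\sum_{k\le j}\eta_i^{kj}.\tag{3.7}$$
By (3.6), all normalized errors are $O(1)$ on $\Omega$, and
$$a_i^{kj}=b_i^{kj}+O(\chi),\qquad b_i^{kj}:=\sum_{l=k+1}^jq_{il}r_{lj}.$$

Let $d_{kj}$ be the distance of column $j$ of $\Sigma^{1/2}$ from the span of its first $k$ columns. On $\Omega$ we have $\sum_{l>k}r_{lj}^2\asymp d_{kj}^2$.

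We introduce a tolerance $\vartheta\le1/N$, which will be fixed as a power of $N$ in Section 3.2.5. By the choice of $C_0$, $M$ exceeds every power of $N/\vartheta$ that occurs below, and $K\chi\le1/M$. Call $(k,j)$ *active* if $d_{kj}\ge\vartheta$. If $(k,j)$ is inactive, then $\eta_i^{kj}=O(\vartheta)$ on $\Omega$, and also $\eta_i^{jj}=O(\vartheta)$ when $k=j-1$. By (A4), every pair $(1,j)$ is active.

#### 3.2.2 Bounding the concentration of the rows

**Lemma 3.6.** *Let $z\in\mathbb R^n$ be a function of rows $2,\dots,n$ of $R_W$, with $z_1=0$. For $0<\rho\le1$, $1/m\le\zeta\le1$ and $i\in I$,*
$$\mathbb P\big(\Omega,\ \rho\le\|z\|\le\sqrt m,\ \operatorname{dist}(q_iz,\mathcal P)\le\zeta\big)\lesssim\zeta/\rho,\tag{3.8}$$
$$\mathbb E\Big[\mathbf 1_{\Omega,\ \|z\|\ge\rho}\ \frac1{m^2}\sum_{i,i'}\exp\big(-K^2(q_iz-q_{i'}z)^2\big)\Big]\lesssim\frac1{\rho M}.\tag{3.9}$$
*The second bound also holds if $z$ is a multiple of $\mathbf e_1$.*

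*Proof.* Let $R'$ be the trailing block of $R_W$ of order $n-1$, and let $r=(r_{12},\dots,r_{1n})$. Condition on $w_1$ and rotate the rows of $W$ so that $w_1$ points along the first axis. The remaining columns still have independent Gaussian rows. Their common covariance $\Sigma'$ is the Schur complement of the row covariance of $W$. The first of these rows is $r$, and the others determine $R'$. Hence, given $w_1$ and $R'$, the vector $r$ is Gaussian with covariance $\Sigma'$.

Put $z'=R'^{-1}(z_2,\dots,z_n)^\top$. For a fixed row vector $x$, the number $xR_W^{-1}z$ depends on $r$ only through the term $-x_1rz'/r_{11}$. The event $\Omega$ implies $r_{11}\lesssim1$ and $R'^\top R'\lesssim\Sigma'$, and these two conditions are determined by $w_1$ and $R'$. Under them, $xR_W^{-1}z$ is normal with standard deviation $\gtrsim|x_1|\|z\|$.

Taking $x=x_i$ and using (3.2) gives (3.8). Now take $x=x_i-x_{i'}$. By (A3), $|x_1|\ge M^{-2}$ for all but $m^2/M$ pairs. Each such pair has expectation $\lesssim M^2/(K\rho)=1/(\rho M)$, which gives (3.9). If $z$ is a multiple of $\mathbf e_1$, use $q_{i1}=x_{i1}/r_{11}$ and $\exp(-t^2)\le1/|t|$. $\square$

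#### 3.2.3 Bounding the concentration of $\hat r_{kj}$

We want $\hat r_{kj}$ to retain some randomness after $\hat r_{1j},\dots,\hat r_{k-1,j}$ are known. This needs an argument, because the last bits of those entries contain rounding errors which depend on all of $\hat y_j$. The reason it holds is that they are computed without knowledge of $v_k$.

Fix an active pair $(k,j)$. Let $\mathcal H$ be generated by $w_j$ and the first $k-1$ columns of $W$ and $\Gamma$.

**Lemma 3.7.** *Let $a$ be a unit vector orthogonal to $v_1,\dots,v_{k-1}$, and let $\zeta>0$. Suppose that, given $\mathcal H$, the random pair $(a,\zeta)$ is independent of $(w_k,\gamma_k)$. Then*
$$\mathbb P\big(\Omega,\ |v_k^\top a|\le\zeta\ \big|\ \mathcal H,a,\zeta\big)\lesssim(\zeta+m^{-1/2})/\vartheta.$$

*Proof.* On $\Omega$, Lemma 2.2 gives $a^\top(w_k+K\mathbf u\gamma_k)=\hat r_{kk}v_k^\top a+O(\mathbf u)$, and $\hat r_{kk}\lesssim d_{k-1,k}$. The left side is conditionally normal. Its standard deviation is $\gtrsim$ the distance of column $k$ of $\Sigma^{1/2}$ from the span of columns $1,\dots,k-1,j$. Computing a volume in two ways shows that this distance is
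$$d_{k-1,k}\,d_{kj}/d_{k-1,j}\gtrsim\vartheta\,d_{k-1,k}.$$
Since $d_{k-1,k}\ge\lambda$, the claim follows. $\square$

Let $\Omega_1$ be the part of $\Omega$ on which $|v_l^\top w_j|\ge\vartheta^3$ for all $l\le k$. Each such pair $(l,j)$ is active. On $\Omega$, the component of $w_j$ orthogonal to $v_1,\dots,v_{l-1}$ has norm $\gtrsim\vartheta$. Applying Lemma 3.7 to its direction gives
$$\mathbb P(\Omega\setminus\Omega_1)\lesssim\vartheta.\tag{3.10}$$

Write $\gamma_j=\gamma^0+\gamma^1$, where $\gamma^0$ is the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_{k-1},w_j)$. Let $\mathcal G_{kj}$ be generated by
$$W,\qquad(\gamma_l)_{l\ne j},\qquad\gamma^0,\qquad\mathbf 1_{\|\gamma_j\|\le N},\qquad\hat r_{1j},\dots,\hat r_{k-1,j}.$$
We use this definition for inactive pairs as well. The events $\Omega$ and $\Omega_1$ belong to $\mathcal G_{kj}$. The solve in columns $1,\dots,j-1$ and its first $k-1$ steps in column $j$ are $\mathcal G_{kj}$-measurable. Put
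$$t=Kv_k^\top\gamma^1,\qquad p_l=\mathbb P(l\le t<l+1\mid\mathcal G_{kj})\quad(l\in\mathbb Z).$$

**Lemma 3.8.** $\ \mathbb E\big[\mathbf 1_{\Omega_1}\sum_lp_l^2\big]\lesssim\vartheta^{-4}/K$.

*Proof.* Given $\mathcal H$ and $\gamma^0$, the vector $\gamma^1$ is standard Gaussian in a space of dimension $d=s-k\ge\max(k,2)$. It is independent of all the other columns. The values of $\mathbf 1_{\|\gamma_j\|\le N}$ and $\hat r_{1j},\dots,\hat r_{k-1,j}$ divide this space into cells. By Lemma 2.2, the cells depend only on $\mathcal H$ and $\gamma^0$.

Draw $\tilde\gamma$ from the Gaussian law restricted to the cell containing $\gamma^1$, and put $\tilde t=Kv_k^\top\tilde\gamma$. Given $\mathcal G_{kj}$, the variables $t$ and $\tilde t$ are independent and have the same law. The expectation in the lemma is therefore at most $\mathbb P(\Omega_1,|t-\tilde t|\le1)$.

Restrict to the event that $\|w_j\|\lesssim1$ and $|v_l^\top w_j|\ge\vartheta^3$ for $l<k$. It belongs to $\mathcal H$ and contains $\Omega_1$. If $\|\gamma_j\|\le N$ and $l<k$, then $\hat r_{lj}$ is a floating-point number within $O(\mathbf u)$ of $v_l^\top(w_j+K\mathbf u\gamma^0)$, which has modulus at least $\vartheta^3/2$. So $\hat r_{lj}$ has at most $B\lesssim\vartheta^{-3}$ possible values, and there are at most $B^k$ cells with $\|\gamma_j\|\le N$.

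Let $D=\|\gamma^1-\tilde\gamma\|$. Every ball of radius $\rho$ has Gaussian measure at most $\rho^d$, so each cell contributes at most $\rho^d$ to $\mathbb P(D\le\rho)$. Hence
$$\mathbb P(\|\gamma_j\|\le N,\ D\le\rho)\le B^k\rho^d\le(B\rho)^d,\qquad\mathbb E[\mathbf 1_{\|\gamma_j\|\le N}/D]\le2B.$$
Apply Lemma 3.7 with $a=(\gamma^1-\tilde\gamma)/D$ and $\zeta=1/(KD)$, conditioning also on $\gamma_j$. We obtain $\mathbb P(\Omega_1,|t-\tilde t|\le1)\lesssim(B/K+m^{-1/2})/\vartheta$. $\square$

#### 3.2.4 Bounding the correlations of the errors

**Lemma 3.9.** *Let $k<j$. Let $\eta=\eta^{kj}$, or let $\eta=\eta^{jj}$ and $k=j-1\ge2$. For every $\mathcal G_{kj}$-measurable vector $f$ with $\langle f,f\rangle\le1$,*
$$\mathbb E\big[\mathbf 1_\Omega|\langle f,\eta\rangle|\big]\lesssim\sqrt\vartheta.\tag{3.11}$$
*For each $j\ge2$, we also have $\langle\eta^{1j},\eta^{1j}\rangle\gtrsim1$ on $\Omega$, except with probability $N^{-3}$.*

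*Proof.* The inactive case is immediate, so let $(k,j)$ be active. We omit the superscripts on $a_i$ and $b_i$. We describe the case $k=j-1\ge2$. In the other cases, delete everything that concerns the division, and take $h'=0$ below.

**Fixing the grids.** Call $i\in I$ *good* if $b_i$ and $q_{ij}$ have distance more than $\vartheta^2$ from $\mathcal P$. By (3.8), the expected number of other rows in $I$, on $\Omega$, is $O(\vartheta m)$. Sort the good rows into classes by the values
$$\Delta=\operatorname{ulp}(b_i),\qquad\Delta'=\operatorname{ulp}(q_{ij}).$$
These are powers of two between $\mathbf u\vartheta^2$ and $N^C\mathbf u$, so there are $O(1)$ possible classes.

Fix $(\Delta,\Delta')$ and a $\mathcal G_{kj}$-measurable subset $J$ of its class. By (3.6), the actual roundings take place on these grids. Let $\psi(\theta)=\operatorname{round}(\theta)-\theta$, and put $\theta_i=a_i/\Delta$ and $\theta_i'=a_i/(\hat r_{jj}\Delta')$. Then
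$$\mathbf u\eta_i^{kj}=\Delta\,\psi(\theta_i),\qquad\mathbf u\eta_i^{jj}=\hat r_{jj}\Delta'\,\psi\big(\theta_i'+\beta\psi(\theta_i)\big),\tag{3.12}$$
where $\beta=\Delta/(\hat r_{jj}\Delta')\in[\frac13,3]$.

**Linearizing the phases.** Work on $\Omega_1$, where $|t|\le KN$. Let $\bar w=w_j+K\mathbf u\gamma^0$. Define the $\mathcal G_{kj}$-measurable numbers
$$\bar r=v_k^\top\bar w,\qquad\bar r'=\operatorname{dist}(\bar w,\operatorname{span}(v_1,\dots,v_k)),$$
and write $\hat r_{kj}=\bar r+\mathbf u\rho_1$ and $\hat r_{jj}=\bar r'+\mathbf u\rho_2$. Lemma 2.2 gives $\rho_1=t+O(1)$. Since $\gamma^1$ is orthogonal to $\bar w,v_1,\dots,v_{k-1}$, it also gives
$$\hat r_{kj}^2+\hat r_{jj}^2=\bar r^2+\bar r'^2+O(\mathbf u).$$
Thus $(\hat r_{jj}+\bar r')\rho_2=-(\hat r_{kj}+\bar r)\rho_1+O(1)$. Using (3.6) and $r_{jj}\gtrsim\vartheta$, we get
$$(\rho_1,\rho_2)=(t,\,-tr_{kj}/r_{jj})+(o_1,o_2),\qquad|o_1|,|o_2|\lesssim\vartheta^{-C}.$$

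We have $a_i=\bar a_i-\mathbf u\hat q_{ik}\rho_1$ with a $\mathcal G_{kj}$-measurable $\bar a_i$, and
$$\frac{a_i}{\hat r_{jj}}=\frac{\bar a_i}{\bar r'}-\frac{\mathbf u}{\bar r'}\Big(\hat q_{ik}\rho_1+\frac{a_i}{\hat r_{jj}}\rho_2\Big).$$
Let $(h,h')\ne(0,0)$ be integers of modulus at most $\vartheta^{-3}$. By (3.6),
$$h\theta_i+h'\theta_i'=\phi_i-\alpha_i\rho_1-\alpha_i'\rho_2+O(\vartheta^{-C}K\chi),$$
where $\phi_i$ is $\mathcal G_{kj}$-measurable and
$$\alpha_i=\Big(\frac h\Delta+\frac{h'}{r_{jj}\Delta'}\Big)\mathbf uq_{ik},\qquad\alpha_i'=\frac{h'\mathbf uq_{ij}}{r_{jj}\Delta'}.$$
Both coefficients are $O(\vartheta^{-C})$.

The frequency of $t$ is $\alpha_i-\alpha_i'r_{kj}/r_{jj}=q_iz$, where $z$ does not depend on $i$ and is supported on $\{k,j\}$. If $h'=0$, then $|z_k|\gtrsim1$. Otherwise $|z_j|\gtrsim|r_{kj}|\ge\vartheta^3/2$. For $k\ge2$, the vector $z$ is a function of rows $2,\dots,n$ of $R_W$. For $k=1$ it is a multiple of $\mathbf e_1$. In either case (3.9) applies.

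**Bounding the exponential sums.** Consider the $\mathcal G_{kj}$-measurable function of three real variables
$$\Phi(t,o_1,o_2)=\frac1m\sum_{i\in J}\mathrm e(\phi_i-tq_iz-\alpha_io_1-\alpha_i'o_2).$$
Let $\Phi_l$ be the supremum of $|\Phi|$ over $l\le t\le l+1$ and the above range of $(o_1,o_2)$.

On a unit cube, $\sup|\Phi|^2$ is at most a constant times the sum of the integrals of $|\partial\Phi|^2$, where $\partial$ runs over the derivatives of order at most one in each variable. Each $\partial\Phi$ has the same form as $\Phi$, with coefficients $O(\vartheta^{-C})$. Insert the weight $\exp(-t^2/(KN)^2)$, expand the square, and integrate over $t\in\mathbb R$. This gives
$$\sum_{|l|\le KN+1}\Phi_l^2\lesssim\vartheta^{-C}\frac K{m^2}\sum_{i,i'}\exp\big(-K^2(q_iz-q_{i'}z)^2\big).$$
By (3.9), the expectation of this sum on $\Omega_1$ is $O(\vartheta^{-C}K/M)$. Cauchy–Schwarz and Lemma 3.8 now give $\mathbb E[\mathbf 1_{\Omega_1}\sum_lp_l\Phi_l]\lesssim\vartheta^{-C}M^{-1/2}$. Since $K\chi\le1/M$, we conclude that
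$$\mathbb E\Big[\mathbf 1_{\Omega_1}\Big|\sum_{i\in J}\mathrm e(h\theta_i+h'\theta_i')\Big|\Big]\lesssim\vartheta^{-C}M^{-1/2}m.\tag{3.13}$$

**Passing to the errors.** Apply (2.1) with $H=\vartheta^{-3}$. By (3.13), the largest discrepancy of a box has expectation $O(\vartheta^3m)$ on $\Omega_1$. The functions
$$\psi(\theta),\qquad\psi(\theta'+\beta\psi(\theta)),\qquad\psi(\theta)^2-\tfrac1{12}$$
have mean zero on the torus. Cut the torus into squares of side about $\vartheta$. Each function varies by at most $c\vartheta$ on all but a fraction $c\vartheta$ of the squares, uniformly in $\beta$. Hence each of their sums over $J$ has expected modulus $O(\vartheta m)$ on $\Omega_1$.

Sum over the classes, and use (3.10), (3.12) and the bound on the rows that are not good. For every $\mathcal G_{kj}$-measurable $J\subset I$ we obtain
$$\mathbb E\Big[\mathbf 1_\Omega\Big|\sum_{i\in J}\eta_i\Big|\Big]\lesssim\vartheta m.$$
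Integrate this over the level sets $\{i:\pm f_i>y\}$ for $0\le y\le\vartheta^{-1/2}$. The part of $f$ above this level contributes $O(\sqrt\vartheta)$, because $\langle f,f\rangle\le1$. This proves (3.11).

Finally let $k=1$. By (A4) and (3.8), there is $\zeta\gtrsim1$, independent of $\vartheta$, such that at most $|I|/12$ rows of $I$ have $|b_i|\le\zeta$, except with probability $N^{-4}$ on $\Omega$. For small $\vartheta$, the third function above shows that the sum of $\psi(\theta_i)^2$ over good rows is at least $|I|/16$, with the same exceptional probability. Good rows with $|b_i|>\zeta$ therefore contribute at least $|I|/24$ to this sum. They satisfy $|\eta_i^{1j}|\ge\zeta|\psi(\theta_i)|$, so $\langle\eta^{1j},\eta^{1j}\rangle\ge\zeta^2/(24N)$. $\square$

#### 3.2.5 Bounding $\sigma_n(\hat Q_1\hat R_1)$

**Proposition 3.10.** *In the original scaling, with probability at least $1-1/N$,*
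$$\hat R_1^\top\hat R_1\asymp\Sigma,\qquad\|\hat Q_1\hat R_1-X\|\lesssim\mathbf u,\qquad\sigma_n(\hat Q_1\hat R_1)\gtrsim\mathbf u.$$

*Proof.* The first two bounds follow from (3.6) and (3.7). For the third, we keep the scaled variables and use the test vectors $\tau_j=\eta^{1j}$ for $j\ge3$.

Every error vector of a column $l<j$ is $\mathcal G_{1j}$-measurable. Conversely, $\tau_j$ is $\mathcal G_{kl}$-measurable if $l>j$, or if $l=j$ and $k\ge2$. Thus (3.11) bounds the inner product of $\tau_j$ with every other error vector in (3.7). This includes the division errors $\eta^{ll}$ with $l\ge j$, since then $l-1\ge2$. It also bounds the inner products of $\tau_j$ with a fixed orthonormal basis of the range of $X$ restricted to $I$. By Markov's inequality, all these inner products are $O(\sqrt\vartheta)$ on $\Omega$, except with probability $N^{-3}$.

Let $z$ be a unit vector with $\|\tilde Xz\|\le\mathbf u\sqrt m$. Then $\|Xz\|\lesssim\mathbf u\sqrt m$ by (3.7). By (A4), the first two columns of $X$ have smallest singular value $\gtrsim\sqrt m$. Hence $\sum_{j\ge3}z_j^2\gtrsim1$. For $\tau=\sum_{j\ge3}z_j\tau_j$ we obtain
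$$\langle\tau,\tilde Xz\rangle=\mathbf u\sum_{j\ge3}z_j^2\langle\tau_j,\tau_j\rangle+O(\mathbf u\sqrt\vartheta).$$
The sum is $\gtrsim1$ by Lemma 3.9, with an exponent independent of $\vartheta$. Fix $\vartheta$ as a sufficiently small power of $N$. Then $\langle\tau,\tilde Xz\rangle\gtrsim\mathbf u$. Since $\langle\tau,\tau\rangle\lesssim1$, it follows that $\|\tilde Xz\|\gtrsim\mathbf u\sqrt m$.

Undoing the scaling gives the third bound. The exceptional probabilities add up to at most $(n+4)N^{-3}\le1/N$. $\square$

### 3.3 Rounding error analysis of Algorithm 1

**Theorem 3.11 (Stability without numerical full rank).** *There are absolute constants $C_0$ and $C$ with the following property. Let $X$ be an $(N,M)$-regular floating-point matrix with $n\ge2$ columns of norm in $(\frac12,1]$, and assume (3.1). Run Algorithm 1 as specified at the start of Section 3. With probability at least $1-1/N$ over $S$, it does not break down, and*
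$$\|\hat Q^\top\hat Q-I_n\|_F\le6(mn\mathbf u+n(n+1)\mathbf u),\qquad\|\hat Q\hat R-X\|_F\le N^C\mathbf u.$$
*On the same event, for $k=1,\dots,n$,*
$$N^{-C}\,\frac{\sigma_k(X)+\mathbf u}{\sigma_k(X)+\sqrt m\,\mathbf u}\le\sigma_k(\hat Q_1)\le N^C\,\frac{\sigma_k(X)+\mathbf u}{\sigma_k(X)+\sqrt m\,\mathbf u}.\tag{3.14}$$

*Proof.* We work on the event of Proposition 3.10.

**Bounding $\sigma_k(\hat Q_1)$.** For every $z$, the norms $\|\tilde Xz\|$ and $\|Xz\|$ differ by $O(\mathbf u\|z\|)$, and $\|\tilde Xz\|\gtrsim\mathbf u\|z\|$. Hence $\tilde X^\top\tilde X\asymp X^\top X+\mathbf u^2I_n$, and
$$\frac{\|\hat Q_1\hat R_1z\|^2}{\|\hat R_1z\|^2}\asymp\frac{\|Xz\|^2+\mathbf u^2\|z\|^2}{\|Xz\|^2+m\mathbf u^2\|z\|^2}.$$
The min-max principle gives (3.14).

**Bounding the orthogonality.** By (3.14), $\|\hat Q_1\|\lesssim1$ and $\kappa_2(\hat Q_1)\lesssim\sqrt m$. By (3.1), Lemma 2.1 applies to $\hat Q_1$.

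**Bounding the residual.** We have
$$\hat Q\hat R-X=\hat Q(\hat R-\hat Z\hat R_1)+(\hat Q\hat Z-\hat Q_1)\hat R_1+(\hat Q_1\hat R_1-X).$$
The norms of $\hat Q$, $\hat Z$ and $\hat R_1$ are $O(1)$. The three terms are $O(\mathbf u)$, by the error bound for a product of $n\times n$ matrices, Lemma 2.1, and Proposition 3.10, respectively. $\square$

Since the columns were normalized by exact scalings, the residual bound is a columnwise relative bound for the original matrix.

## 4 Comparison of the theoretical results

### 4.1 Comparison of applicability

Table 1 lists restrictions implied by the hypotheses of the respective stability theorems.

**Table 1.** Restrictions on conditioning.

| Analysis | Restriction |
|---|---|
| CholeskyQR2 [2] | $\kappa_2(X)\le c/\sqrt{mn\mathbf u}$ |
| Shifted CholeskyQR3 [3] | $\kappa_2(X)\le c/(mn\mathbf u)$ |
| Randomized CholeskyQR [6] | $\kappa_2(X)\le c/(m\sqrt n\,\mathbf u)$ |
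| RCLUPP [1], with LU factors $\mathsf L,\mathsf U$ of the sketch | $\kappa_2(\hat{\mathsf L})\kappa_2(\hat{\mathsf U})\le c/(n^{3/2}\mathbf u)$ |
| Theorem 3.11, for regular $X$ under (3.1) | none beyond (A4) |

The earlier results need no regularity and have explicit constants, so Theorem 3.11 does not contain them. It describes what happens past their range. Up to powers of $N$, (3.14) says that $\kappa_2(\hat Q_1)$ equals $1$ for $\kappa_2(X)\le1/(\sqrt m\,\mathbf u)$. It then grows as $\sqrt m\,\mathbf u\,\kappa_2(X)$, and equals $\sqrt m$ for all $\kappa_2(X)\ge1/\mathbf u$. This is consistent with the observation in [1] that a single final CholeskyQR pass loses orthogonality near $\kappa_2(X)=\mathbf u^{-1}$, while the algorithms ending in two passes do not.

### 4.2 Discussion of the regularity conditions

Some assumption on $X$ is necessary. Step 3 maps equal rows to equal rows, so $\hat Q_1$ is rank deficient whenever $X$ has fewer than $n$ distinct nonzero rows. Equal columns of $X$ give equal columns of $\hat Y$, so Theorem 3.5 fails without a condition such as (A2). The following examples show that the conditions admit familiar singular and ill-conditioned matrices.

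**Proposition 4.1.** *Assume (3.1) and $N\ge Cn^2\log m$. After column scaling, the following matrices are $(N,M)$-regular.*

1. *The rank-two matrix $x_{ij}=i+(j-1)m$.*
2. *The Vandermonde matrix $x_{ij}=fl((i/m)^j)$, $1\le j\le n$.*
3. *With probability at least $1-Cn(\log m)/N$, the matrix $fl(UB)$. Here $U\in\mathbb R^{m\times n}$ is uniformly distributed with orthonormal columns, and $B\in\mathbb R^{n\times n}$ is any fixed matrix whose columns are nonzero and make pairwise angles with sine at least $4/N$.*

*Proof.* Entrywise rounding changes the normalized matrix by at most $c\sqrt n\,\mathbf u$, which is far below $\lambda$. It therefore suffices to check (A1), up to a constant, before rounding.

In cases 1 and 2 the range consists of sampled polynomials of degree at most $n$. By Markov's inequality for polynomials, such a polynomial exceeds half its maximum modulus on an interval of length $1/(4n^2)$. The leverage scores are thus at most $cn^2/m$.

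The last $\lfloor m/(2n)\rfloor$ rows have normalized entries at least $c/\sqrt m$. On these rows the ratio of two columns is monotone and changes by at least $1/(Cn^2m)$ between consecutive rows. Each choice of $(j,k,p,p')$ therefore excludes at most one of them. At most $4n^2M^2$ rows are excluded, which proves (A2). The first column is equally spaced, which gives (A3). Its angle with each other column is bounded below by a constant, which gives (A4).

In case 3, all squared row norms of $U$ are at most $C(n+\log m)/m$ with probability at least $1-1/m$. This gives (A1), and (A4) follows from the assumption on $B$. For a fixed unit vector $b$, the entries of $\sqrt m\,Ub$ and the differences of two distinct entries have bounded densities. Hence a row fails to be generic with probability at most $Cn/N$, and the expected number of pairs in (A3) is at most $m+Cm^2/M^2$. Markov's inequality proves (A3). Applied to the last $2^l$ rows for each $l$, it also proves (A2). $\square$

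### 4.3 An extension: RCLUPP

RCLUPP [1] replaces step 2 by three operations. It computes $PY=\mathsf L\mathsf U$ with partial pivoting, computes the Householder triangular factor $R_0$ of the lower factor, and sets $R_1=R_0\mathsf U$. We keep the rows of the lower factor in their original order, so that HouseholderQR is applied to $P^\top\mathsf L$.

**Theorem 4.2.** *Theorem 3.11 holds for this implementation of RCLUPP if, in addition, $N\ge2^n$ and $M\ge N^{C_0n}$.*

*Proof.* The first $k$ columns of $P^\top\hat{\mathsf L}$ and of $\hat{\mathsf U}$ depend only on the first $k$ columns of $\hat Y$. The multipliers have modulus at most one, and column $j$ of $\hat{\mathsf U}$ has norm at most $c2^n\|\hat y_j\|\lesssim\|\hat y_j\|$. Combine the backward error of LU decomposition [12, Theorem 9.3] with Lemma 2.2 for $P^\top\hat{\mathsf L}$ and the error of the product. This gives Lemma 2.2 for $\hat R_1$ with $csn$ replaced by $N^C$, except that $\hat r_{kj}$ may now depend on all of the first $j$ columns.

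The stronger dependence property was used only in Lemma 3.8. In its proof, condition instead on $W$, $(\gamma_l)_{l\ne j}$ and $\gamma^0$. There are still at most $B^n$ relevant cells. The variable $t$ is now normal with standard deviation
$$K\operatorname{dist}\big(v_k,\operatorname{span}(v_1,\dots,v_{k-1},w_j)\big)\gtrsim K\vartheta.$$
So each cell contributes $O(1/(K\vartheta))$ to $\mathbb P(|t-\tilde t|\le1)$, and Lemma 3.8 holds with the bound $B^n/(K\vartheta)$. This puts an extra factor $B^{n/2}\le(N/\vartheta)^{Cn}$ in (3.13), which the larger $M$ absorbs. The rest of the proof is unchanged. $\square$

## 5 Conclusions and discussions

For regular and sufficiently tall matrices, randomized CholeskyQR followed by CholeskyQR2 is stable without numerical full rank. The rounding errors of the Gaussian sketch make the preconditioner nonsingular. The rounding errors of the triangular solve then supply the directions missing from $X$. The two errors have sizes $\sqrt m\,\mathbf u$ and $\mathbf u$, and their ratio limits the condition number passed to CholeskyQR2.

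The analysis has several limits. It gives no usable numerical constants. It uses fused multiply-add, and it uses recursive summation to make the first error dominate the second, so it does not cover pairwise summation or sparse sketches. Condition (A3) excludes a constant first column. For RCLUPP, we have not shown that a polynomial number of rows suffices.
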